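# The Ground State of a Hopfield Network Generalizes Exactly Above the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ neurons is trained by the Hebb rule on $p\sim\alpha n$ copies of one standard, with independent Gaussian distortions of size $x$ such that $\sqrt{pn}/x^2\to\lambda$. We prove that its ground state has a nonvanishing overlap with the standard if and only if $\lambda>1$. The same holds for $\pm1$ copies when $\alpha\ge1/3$.

## Basic Model

Let $S$ be a real $(p\times n)$-matrix whose rows are the memorized patterns, and let $J=S^TS$. A *ground state* $\sigma^*$ is a solution of the problem

$$F(\sigma)=\sum_{i,j}J_{ij}\sigma_i\sigma_j=|S\sigma|^2\to\max,\qquad \sigma\in\{\pm1\}^n. \tag{1}$$

The rows are distorted copies of a *standard* $\varepsilon\in\{\pm1\}^n$:

$$S_{li}=\varepsilon_i+xG_{li},\qquad G_{li}\ \text{independent }N(0,1). \tag{2}$$

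Throughout, $n\to\infty$ and

$$p/n\to\alpha\in(0,\infty),\qquad \sqrt{pn}/x^2\to\lambda\in(0,\infty). \tag{3}$$

> The network never sees the standard, and the noise dominates every single copy. We say that it *generalizes* if the overlap $m_n=|\sigma^*\cdot\varepsilon|/n$ stays away from zero.

Litinskii [1] found the ground state when each copy has one distorted coordinate. Random distortions were treated in the replica-symmetric approximation in [2,3]. The leading eigenvector of $J$ becomes correlated with $\varepsilon$ at $\lambda=1$ [4], but this does not decide the behaviour of the discrete problem (1). For the Sherrington–Kirkpatrick (SK) model, the coincidence of the two thresholds was predicted by replica arguments [6,7]. The free energy of the Hopfield model with independent centred patterns was recently determined in [8,9].

Changing the signs of columns, we take $\varepsilon=(1,\dots,1)$. Put $e=(1,\dots,1)/\sqrt p\in\mathbb R^p$ and $\theta_n=\sqrt p/x$, so that $\theta_n^2\to\theta^2=\lambda\sqrt\alpha$. Then (1) amounts to maximizing

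$$H(\sigma,u)=\frac1n u^TG\sigma+\theta_n\,s\,m,\qquad s=u\cdot e,\quad m=\frac1n\sum_i\sigma_i, \tag{4}$$

over $\sigma$ and unit vectors $u\in\mathbb R^p$.

## Main Results

**1°.** Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$ and $L\ge0$ define $\Phi=\Phi_\gamma$ and $D$ by

$$\Phi_t+\tfrac12\big(\Phi_{zz}+\gamma(t)\Phi_z^2\big)=0,\qquad\Phi(1,z)=|z|,\qquad D(t)=L+\int_t^1\gamma .$$

For a Gaussian variable $h$ (possibly constant) put

$$P_{t,h}(\gamma,L)=\mathbb E\,\Phi(t,h)+\frac L2+\frac\alpha2\int_t^1\frac1D,\qquad \mathcal E(t,h)=\inf_{\gamma,L}P_{t,h},\qquad E_0=\mathcal E(0,0).$$

**Proposition 1.** *Let $0\le t<1$, and let $h_i$ be independent copies of $h$, independent of $G$. Then*

$$\frac1n\,\mathbb E\max_{|u|^2=1-t}\sum_i|(G^Tu)_i+h_i|\to\mathcal E(t,h).$$

This is a zero-temperature counterpart of the formulas of [8,9]. We prove it in the form that we need. The new steps are 2°–4°.

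**2°.** For $y\ge0$, let $\mathcal C_y$ be the class of smooth, even, convex, nonconstant functions $f$ such that $f'$ and $f''$ are bounded and $f''+yf'^2$ is nonincreasing on $[0,\infty)$.

**Lemma.** *Let $f\in\mathcal C_y$ and $g=f'$, and let $Z$ have density proportional to $e^{yf(z)-z^2/2}$. If $(\mathbb E\,Zg(Z))^2\le\mathbb E\,g(Z)^2$, then*

$$\big(\mathbb E\,g(Z)^2\big)^2\le\big(\mathbb E\,Zg(Z)\big)^2\;\mathbb E\,g'(Z)^2 .$$

**3°.** The Lemma determines the susceptibility $\chi=\Phi_{zz}(0,0)$.

**Proposition 2.** *For every $\alpha>0$ the functional $P_{0,0}$ has a minimizer. Every minimizer satisfies $\gamma(t)>0$ for $t>0$, and*

$$\boxed{\chi\,D(0)=\sqrt\alpha.} \tag{5}$$

Equation (5) is the Hopfield analogue of Toulouse's marginality condition [6]. The closest rigorous work concerns the Parisi measure of the SK model [10,11]. Sign conditions like the one defining $\mathcal C_y$ are used for that model in [11].

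**4°. Theorem.** *Assume (2) and (3).*

*(a) If $\lambda\le1$, then $m_n\to0$ in probability.*

*(b) If $\lambda>1$, there is $c=c(\alpha,\lambda)>0$ such that $\mathbb P(m_n\ge c)\to1$.*

*(c) The transition is continuous: for every $\delta>0$ there is $\lambda_\delta>1$, depending also on $\alpha$, such that $\mathbb P(m_n\le\delta)\to1$ whenever $\lambda\le\lambda_\delta$.*

Thus the largest distortion that the ground state withstands is asymptotically $(pn)^{1/4}$.

## Proofs

We use three groups of known facts.

**(A) The Parisi equation** [14,15]. If $\gamma=y$ on $[t,t')$, then

$$\Phi(t,z)=y^{-1}\ln\mathbb E\,e^{y\Phi(t',\,z+B_{t'-t})}, \tag{6}$$

where $B$ is a Brownian motion. For $y=0$ this is read as a plain expectation. The solution is Lipschitz in $\gamma\in L^1$, and it is a sup-norm contraction of its data at any later time.

The function $\Phi(t,\cdot)$ is even, convex and 1-Lipschitz. Its $z$-derivatives are continuous and bounded on $[0,t]\times\mathbb R$ for $t<1$. Let

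$$dX=\gamma\Phi_z(t,X)\,dt+dB,\qquad X_0=0,\qquad\Gamma(t)=\mathbb E\,\Phi_z(t,X_t)^2 .$$

Then $\Gamma'(t)=\mathbb E\,\Phi_{zz}(t,X_t)^2$. The derivative of $\Phi_\gamma(0,0)$ towards $\tilde\gamma\in\mathcal U$ is $\frac12\int(\tilde\gamma-\gamma)\Gamma$.

**(B) Ruelle cascades** [16]. Let $(v_a)_{a\in\mathbb N^k}$ be the cascade with parameters $0<\zeta_0<\dots<\zeta_{k-1}<\zeta_k=1$. Put independent marks on the vertices of its tree, identically distributed within each level. Let $U_a=U(\text{marks on the path to }a)$, and set $U_k=U$ and $U_j=\zeta_j^{-1}\ln\mathbb E_{j+1}e^{\zeta_jU_{j+1}}$, where $\mathbb E_{j+1}$ averages the mark of level $j+1$.

If these quantities are finite, $\ln\sum v_ae^{U_a}-U_0$ has mean zero and a variance bounded in terms of $\zeta$ alone. For two leaves drawn with weights proportional to $v_ae^{U_a}$, the depth $a\wedge a'$ of their last common vertex is at most $j$ with averaged probability $\zeta_j$.

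**(C) Ghirlanda–Guerra identities** [16,17]. Let $(R_{ll'})$ be a weakly exchangeable array of vectors, each coordinate of which is a positive semidefinite array with unit diagonal. Suppose that

$$\mathbb E f\psi(R_{1,N+1})=\frac1N\,\mathbb Ef\;\mathbb E\psi(R_{12})+\frac1N\sum_{l=2}^N\mathbb Ef\psi(R_{1l}) \tag{7}$$

for all $N$, all monomials $\psi$, and all bounded continuous functions $f$ of the first $N$ replicas. Then the coordinates of $R_{12}$ are nonnegative, and each is a nondecreasing function of their sum. In the scalar case the array is a limit in law of cascade arrays $t_{a^l\wedge a^{l'}}$ with $0=t_0<\dots<t_k=1$.

Suppose the exponent of a Gibbs measure $\langle\cdot\rangle$ contains an independent term $cK$, where $K$ is a Gaussian field with covariance $\psi(R)$. Then the error in (7) is at most $\|f\|_\infty\mathbb E\langle|K-\mathbb E\langle K\rangle|\rangle/|c|$.

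### 1°. Proof of Proposition 1

Brownian scaling reduces the statement to $t=0$.

**Upper bound.** We use Mourrat's idea of evaluating an interpolation at an extremal point [12].

By approximation, let $L>0$ and $\gamma=y_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_k=1$ and $0<y_0<\dots<y_{k-1}$. For large $\beta$ take the cascade with $\zeta_j=y_j/\beta$ for $j<k$. With $\zeta_{-1}=0$, put

$$\pi_j=\zeta_j-\zeta_{j-1},\qquad L'=L/\pi_k,\qquad\tilde t_j=(1-L'/\beta)\,t_j .$$

Let $r$ range over the cone $0\le r_0\le\dots\le r_k$. Take independent centred Gaussian fields $z_i(a)$, $i\le n$, with covariance $\tilde t_{a\wedge a'}$, and $Y_l(a)$, $l\le p$, with covariance $r_{a\wedge a'}$.

Write $R_\sigma=\sigma\cdot\sigma'/n$ and $R_u=u\cdot u'$. Enumerate the monomials in $(R_\sigma,R_u,(a\wedge a')/k)$, and let $K_\ell$ be independent Gaussian fields with these covariances. For $\tau\in[0,1]$ and $c\in\mathbb R^M$ set

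$$K=\sqrt\tau\,u^TG\sigma+\sum_i\sigma_i\big(h_i+\sqrt{1-\tau}\,z_i(a)\big)+\sqrt n\,u\cdot Y(a)+n^{7/16}\sum_{\ell\le M}c_\ell K_\ell,$$

$$\varphi(\tau,r,c)=\frac1{n\beta}\mathbb E\ln\sum_av_a\!\int e^{\beta K}d\sigma\,du-\Lambda(r),\qquad\Lambda(r)=\frac\beta2\Big(r_k-\sum_j\pi_jr_j\tilde t_j\Big).$$

Here $d\sigma$ and $du$ are the uniform probability measures. Gaussian integration by parts and (B) give $|\partial_{c_\ell}\varphi|\le2\beta n^{-1/8}|c_\ell|$ and, for $\rho$ in the cone,

$$\partial_\tau\varphi=\frac{L'}2-\frac\beta2\mathbb E\langle R_\sigma(R_u-\tilde t_{a\wedge a'})\rangle,\qquad \rho\cdot\nabla_r\varphi=-\frac\beta2\mathbb E\langle\rho_{a\wedge a'}(R_u-\tilde t_{a\wedge a'})\rangle. \tag{8}$$

*The endpoint $\tau=0$.* With $\alpha_n=p/n$, we claim that for every $r$

$$\varphi(0,r,0)\le\mathbb E\,\Phi(0,h)+\frac{\alpha_n}2\int_0^1\frac1D. \tag{9}$$

The $\sigma$-part and the $u$-part add in the recursion (B). The first is at most $\mathbb E\Phi(0,h)$, because $\cosh z\le e^{|z|}$.

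For the second, put $D_j=D(t_j)$, $b_0=\alpha_n/D_0$ and $b_{j+1}=b_j+y_j(r_{j+1}-r_j)$. Use $\sqrt n\,u\cdot Y\le|Y|^2/(2b_k)+nb_k/2$ and compute the Gaussian integrals in (B). Twice the $u$-part is then at most

$$b_k+r_0D_0+\sum_{j<k}\frac{\alpha_n}{y_j}\ln\frac{b_{j+1}}{b_j}.$$

Let $w_j=b_jD_j/\alpha_n$, so that $w_0=1$. Summation by parts gives

$$2\Lambda(r)\ge\sum_{j<k}y_j(r_{j+1}t_{j+1}-r_jt_j)+Lr_k=b_k+r_0D_0+\sum_{j<k}\frac{\alpha_n}{y_j}(w_{j+1}-w_j).$$

Also $\int_0^11/D=\sum y_j^{-1}\ln(D_j/D_{j+1})$. Hence (9) follows from

$$\sum_{j<k}\frac{I_{j+1}-I_j}{y_j}\ge0,\qquad I_j=w_j-1-\ln w_j .$$

This inequality holds because $I_0=0$, $I_j\ge0$, and $1/y_j$ decreases.

*The interpolation.* Fix $\epsilon>0$ and maximize

$$\varphi(\tau,r,c)-\tau(L'/2+2\epsilon)-\epsilon r_k-\sum_\ell(c_\ell-1)^2$$

over all the variables. By (8) and (9) a maximizer exists, and $r$ and $c$ stay bounded there as $n\to\infty$. Stationarity gives $c_\ell\to1$.

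At this point $\varphi$, which is convex in $c_\ell$, exceeds its tangent by at most $\eta^2$ at distance $\eta$. In particular, the mean Gibbs variance of $K_\ell$ is $O(n^{1/8})$.

By (B) and Gaussian concentration, the unaveraged free energy has fluctuations $O(n^{-1/2})$. By convexity, its $c_\ell$-derivative $n^{-9/16}\langle K_\ell\rangle$ has fluctuations $O(\eta+n^{-1/2}/\eta)$. Taking $\eta=n^{-1/4}$ gives

$$\mathbb E\langle|K_\ell-\mathbb E\langle K_\ell\rangle|\rangle=O(n^{5/16}).$$

So (7) holds for the first $M$ monomials with error $O(n^{-1/8})$.

Suppose that for each $M$ there are infinitely many $n$ with a maximizer at $\tau>0$. Along a diagonal subsequence the overlap arrays converge to an array satisfying (7). By (C), in this limit the vector $\rho_j=\mathbb E[R_\sigma\mid a\wedge a'=j]$ lies in the cone. Moreover, $R_\sigma$ and $R_u$ have nonnegative covariance given $a\wedge a'$. Therefore

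$$\lim\partial_\tau\varphi\le L'/2+\lim\rho\cdot\nabla_r\varphi\le L'/2+\epsilon,$$

where the last step uses maximality in $r$. But maximality in $\tau$ requires $\partial_\tau\varphi\ge L'/2+2\epsilon$, a contradiction.

So for some $M$ and all large $n$ the maximum is at $\tau=0$. By (9),

$$\limsup\varphi(1,0,0)\le P_{0,h}(\gamma,L)+(L'-L)/2+2\epsilon .$$

Restrict the integral to the best $\sigma$ and to a cap of radius $1/\beta$ around the best $u$. This shows that the normalized expected maximum is at most $\varphi(1,0,0)+O(\ln\beta/\beta)$. Now let $\epsilon\to0$ and then $\beta\to\infty$.

**Lower bound.** We use the cavity scheme of [13]. For $n'\le n$ and $p'\le p$ let

$$f(n',p')=\mathbb E\ln\int_{S^{p'-1}}e^{V(u)}du,\qquad V(u)=\beta\sum_{i\le n'}|g_i\cdot u+h_i|+n^{1/3}\sum_{j\ge1}2^{-j}c_jK_j(u).$$

The $g_i$ are standard Gaussian vectors, $K_j$ has covariance $(u\cdot u')^j$, and the $c_j$ are independent and uniform on $[1,2]$. Given $c$, the logarithm has fluctuations $O(\sqrt n)$. So the errors in (7), averaged over $c$, tend to zero uniformly in $n'$ and $p'$ [16, Theorem 3.2].

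Fix an integer $d\ge\alpha$. Take a fresh standard Gaussian vector $g$ and a fresh standard Gaussian $(d\times p')$-matrix $A$, and put

$$Q_1=\mathbb E\ln\big\langle e^{\beta|g\cdot u+h|}\big\rangle,\qquad Q_2=-\frac1d\,\mathbb E\ln\big\langle e^{-\beta^2|Au|^2/2}\big\rangle .$$

Both are nonnegative continuous functionals of the law of the overlap array. This follows by truncating and approximating the logarithm by polynomials, as in [16, Theorem 1.3].

For a cascade, (B) gives $Q_1=\beta\,\mathbb E\Phi_\gamma(0,h)$ and $Q_2=\frac\beta2\int_0^11/D$, with $\gamma=\beta\zeta_j$ on $[t_j,t_{j+1})$ and $L=1/\beta$. Compactness and (C) now give, uniformly in $n'$ and $p'$,

$$Q_1+\alpha Q_2\ge\beta\,\mathcal E(0,h)-\tfrac12-o(1). \tag{10}$$

Clearly $Q_1=f(n'+1,p')-f(n',p')$. We next show that $Q_2$ controls the removal of $d$ dimensions. Let $\phi_\eta$ be the density of $N(0,\eta^2I_d)$. For $A$ of full rank, the coarea formula gives

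$$\Delta(A):=\lim_{\eta\to0}\int e^V\phi_\eta(Au)\,du=\frac{|S^{p'-d-1}|}{|S^{p'-1}|\sqrt{\det AA^T}}\int_{S^{p'-1}\cap\ker A}e^V du .$$

The last integral, taken with the uniform probability measure, is distributed as the partition function in dimension $p'-d$.

Let $A'$ be an independent copy of $A$. By Fatou's lemma,

$$\mathbb E_{A'}\Delta(A+A'/\beta)\le\int e^V\phi_{1/\beta}(Au)\,du .$$

Take logarithms and apply Jensen's inequality. The ratio of the areas is $\sim(p'/2\pi)^{d/2}$, and $\mathbb E\ln\det AA^T=d\ln p'+o(1)$. So for $p'\ge\sqrt n$,

$$f(n',p')-f(n',p'-d)\ge d\big[Q_2-\tfrac12\ln(1+\beta^2)\big]-o(1).$$

Together with (10), this yields

$$f(n'+1,p')\ge\Big(1-\frac\alpha d\Big)f(n',p')+\frac\alpha d\,f(n',p'-d)+\beta\,\mathcal E(0,h)-O(\ln\beta)-o(1).$$

Iterate this along a random walk started at $(n,p)$. Each step lowers $n'$ by one and, with probability $\alpha/d$, lowers $p'$ by $d$. Stop when $n'=0$ or $p'<\sqrt n$. The mean number of steps is $(1-o(1))n$, and $f\ge0$. Hence

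$$\liminf\frac{f(n,p)}{n\beta}\ge\mathcal E(0,h)-O(\ln\beta/\beta).$$

Finally, $f(n,p)/\beta$ is at most the expected maximum plus $o(n)$. Let $\beta\to\infty$. ∎

### 2°. Proof of the Lemma

Both inequalities are homogeneous in $g$. Replacing $f$ by $yf$ when $y>0$, we may assume $y\in\{0,1\}$. Put

$$\delta=\mathbb E\,Zg,\qquad I=\mathbb E g^2=j\delta^2 .$$

We know that $j\ge1$ and must prove $\mathbb Eg'^2\ge j^2\delta^2$.

On $(0,\infty)$ the function $g$ is positive, nondecreasing and concave, so $z/g(z)$ is nondecreasing. Apply Chebyshev's association inequality to the law of $Z$, and then to this law weighted by $|g|$:

$$\delta\ge\mathbb E|Z|\;\mathbb E|g|,\qquad\delta\,\mathbb E|g|\ge I\,\mathbb E|Z| .$$

Since $f$ increases in $|z|$, we have $\mathbb E|Z|\ge\sqrt{2/\pi}$. Multiplying the two inequalities gives

$$1\le j\le\pi/2 .$$

Let $\mathbb E_0$ be the standard Gaussian expectation. For an odd function $\psi$, the Hermite expansion shows that

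$$\mathbb E_0\psi'^2\ge3\,\mathbb E_0\psi^2-2(\mathbb E_0Z\psi)^2. \tag{11}$$

If $y=0$, take $\psi=g$. The claim follows, since $3j-2\ge j^2$ on $[1,2]$.

Now let $y=1$. For $0\le\kappa\le1$, let $\mathbb E_\kappa$ refer to the density proportional to $e^{-V}$, where $V=z^2/2-\kappa f$. Put $A(\kappa)=\mathbb E_\kappa Zg$, so that $A(1)=\delta$.

Apply (11) to $\psi=g\sqrt\varrho$, where $\varrho=e^f/\mathbb E_0e^f$. Since $\mathbb E_0Z\psi=A(\tfrac12)\,\mathbb E_0\sqrt\varrho\le A(\tfrac12)$, we get

$$\mathbb E(g'+g^2/2)^2\ge3I-2A(\tfrac12)^2 .$$

The function $g'+g^2$ has mean $\delta$, by integration by parts. It decreases in $|z|$, while $g^2$ increases. Thus

$$\mathbb E(g'+g^2/2)^2=\mathbb Eg'^2+\mathbb E(g'+g^2)g^2-\tfrac34\mathbb Eg^4\le\mathbb Eg'^2+\delta I-\tfrac34I^2,$$

and therefore

$$\mathbb Eg'^2\ge3I-\delta I+\tfrac34I^2-2A(\tfrac12)^2. \tag{12}$$

It remains to bound $A(\frac12)$. Both $f$ and $zg-f$ increase in $|z|$, so

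$$A'(\kappa)=\mathrm{Cov}_\kappa(Zg,f)\ge\mathrm{Var}_\kappa f .$$

In particular $A\le\delta$. Integration by parts gives

$$\mathrm{Cov}_\kappa(f,ZV')=A,\qquad\mathrm{Var}_\kappa(ZV')=1+\mathbb E_\kappa Z^2V''\le1+\mathbb E_\kappa Z^2=2+\kappa A .$$

By the Cauchy–Schwarz inequality, $A'\ge A^2/(2+\kappa\delta)$. Integrating,

$$\frac1{A(\frac12)}-\frac1\delta\ge\int_{1/2}^1\frac{d\kappa}{2+\kappa\delta}\ge\frac2{8+3\delta}.$$

Hence

$$A(\tfrac12)^2\le\delta^2\Big(1-\frac{2\delta}{8+5\delta}\Big)^2\le\delta^2\Big(1-\frac\delta2+\frac{3\delta^2}8\Big).$$

Substituting into (12) gives

$$\frac{\mathbb Eg'^2}{\delta^2}-j^2\ge(j-1)\Big[2-j-\delta+\tfrac34(j+1)\delta^2\Big].$$

The bracket is at least $2-\frac\pi2-\delta+\frac32\delta^2\ge2-\frac\pi2-\frac16>0$. ∎

### 3°. Proof of Proposition 2

**The class $\mathcal C_y$ is preserved.** We claim that $\Phi(t,\cdot)\in\mathcal C_{\gamma(t)}$ for $t<1$.

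Suppose (6), with time step $\eta$, sends $f\in\mathcal C_y$ to $\tilde f$. Then $(\tilde f''+y\tilde f'^2)(z)$ is the average of $(f''+yf'^2)(\xi)$ under the density proportional to

$$e^{yf(\xi)-\xi^2/2\eta}\cosh(z\xi/\eta),\qquad\xi>0 .$$

These densities increase with $z\ge0$ in the likelihood-ratio order. So $\tilde f\in\mathcal C_y$.

Also $\mathcal C_y\subset\mathcal C_{y'}$ for $y'\le y$, and $|z|$ is the uniform limit of $N^{-1}\ln\cosh Nz\in\mathcal C_N$. The claim follows by approximating $\gamma$ by step functions. The first two derivatives converge, because the approximants are convex and their derivatives are concave on $(0,\infty)$.

In particular,

$$\frac{\Phi(0,z)-\Phi(0,0)}{z^2}\ \text{ is nonincreasing in }z>0\text{ and tends to }\frac\chi2\text{ as }z\to0. \tag{13}$$

**Compactness.** Comparison with linear solutions, together with $|\Phi_z|\le1$, gives

$$0\le\Phi(t,z)+L/2-|z|-D(t)/2\le\sqrt{1-t}. \tag{14}$$

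So $D_k(0)$ is bounded along any minimizing sequence $(\gamma_k,L_k)$. By Helly's theorem, along a subsequence $\gamma_k\to\gamma$ in $L^1_{\rm loc}[0,1)$ and $D_k\to D$ on $[0,1)$. Put $L=D(1-)$. Using (A) on $[0,t]$ and (14) at time $t$, and letting $t\to1$, we find

$$\Phi_{\gamma_k}(0,z)+L_k/2\to\Phi_\gamma(0,z)+L/2,\qquad D_k(0)\to D(0). \tag{15}$$

By Fatou's lemma, $(\gamma,L)$ is a minimizer.

**Optimality conditions.** Fix any minimizer and define

$$W(t)=\Gamma(t)-\alpha\int_0^tD^{-2},\qquad W_1=1-\alpha\int_0^1D^{-2},\qquad\Psi(t)=\int_t^1W .$$

Increasing $L$ shows that $W_1\ge0$. Adding a small multiple of $1_{[t,1)}$ to $\gamma$ shows that $\Psi(t)\ge0$. Rescaling $(\gamma,L)$ shows that $\int\Psi\,d\gamma+LW_1=0$, where $d\gamma$ includes an atom $\gamma(0)$ at $0$. Hence $\Psi=0$ on the support of $d\gamma$, and $LW_1=0$.

Suppose that $\gamma$ is constant on a maximal interval $[0,q)$ with $q>0$. Then

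$$\Psi(q)=0,\qquad W(q-)\le0. \tag{16}$$

Indeed, if $q<1$, then $q$ lies in the support of $d\gamma$ and is an interior minimum of $\Psi$. If $q=1$, then $D$ is linear and $W_1\ge0$ forces $L>0$. In that case $W(1-)\le W_1=0$.

We have $W(0)=0$ and $W'(0)=\chi^2-\alpha/D(0)^2$. So (5) says that $W'(0)=0$.

**Proof that $W'(0)\ge0$.** Suppose $W'(0)<0$. Then $\Psi(t)>0$ for small $t>0$, so $\gamma$ equals a constant $y$ on a maximal interval $[0,q)$.

By (16), $\int_0^qW=\Psi(0)\ge0$. Since $W$ is negative near $0$ and $W(q-)\le0$, it has a positive maximum at some $t\in(0,q)$. As $D$ is linear on $[0,q)$, at this point

$$\Gamma(t)>\frac{\alpha t}{D(0)D(t)},\qquad\Gamma'(t)=\frac\alpha{D(t)^2}.$$

Using $\chi<\sqrt\alpha/D(0)$ and $D(t)\le D(0)$, we obtain

$$\Gamma(t)>t\chi^2,\qquad\Gamma(t)^2>t^2\chi^2\,\Gamma'(t). \tag{17}$$

Now take $f(z)=\Phi(t,\sqrt t\,z)\in\mathcal C_y$. By Girsanov's formula, $Z=X_t/\sqrt t$ has the law in the Lemma. Differentiating (6) twice gives $\mathbb E\,Zg=\mathbb E(g'+yg^2)=t\chi$. Also $\mathbb Eg^2=t\Gamma(t)$ and $\mathbb Eg'^2=t^2\Gamma'(t)$. So (17) contradicts the Lemma.

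**Proof that $W'(0)\le0$.** Suppose first that $\gamma=0$ on a maximal interval $[0,q)$ with $q>0$. There $D$ is constant and $\chi=\mathbb E\Phi_{zz}(t,B_t)$. The function $\Phi_{zz}(t,\cdot)$ is not constant, so $\Gamma'(t)>\chi^2$ for $0<t<q$. Then $W'>W'(0)\ge0$ on $(0,q)$, contradicting (16).

Thus $\gamma(t)>0$ for all $t>0$. So $0$ lies in the support of $d\gamma$, and $\Psi(0)=\Psi'(0)=0$. Since $\Psi\ge0$, we get $W'(0)=-\Psi''(0)\le0$. ∎

### 4°. Proof of the Theorem

The normalized maxima below concentrate around their means. They are also equicontinuous in their parameters, since $\|G\|=O(\sqrt n)$ with high probability. So the errors $o(1)$ tend to zero in probability, uniformly on compact sets of parameters. Below $Z$ is standard Gaussian.

**The cost of an overlap.** Fix a minimizer of $P_{0,0}$. Since $\gamma\ge0$, and by (13),

$$\mathbb E\,\Phi(t,b+\sqrt t\,Z)\le\Phi(0,b)\le\Phi(0,0)+\chi b^2/2. \tag{18}$$

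Write $u=se+w$ with $w\perp e$, and apply Proposition 1 with $t=s^2$ and $h=b+sZ$. With (18) this gives

$$\frac1n\max_{|u|=1,\ u\cdot e=s}\sum_i|(G^Tu)_i+b|\le E_0+\frac{\chi b^2}2-\frac\alpha2\int_0^{s^2}\frac1D+o(1). \tag{19}$$

The left side is at least $u^TG\sigma/n+bm$ for every $\sigma$ and every unit $u$ with $u\cdot e=s$. Choose $b=m/\chi$, and use (5) in the form $\alpha/D(0)=\chi\sqrt\alpha$. Simultaneously for all $\sigma$ and $u$,

$$\frac1nu^TG\sigma\le E_0-\frac{m^2}{2\chi}-\frac{\chi\sqrt\alpha\,s^2}2-\omega(s)+o(1),\qquad\omega(s)=\frac\alpha2\int_0^{s^2}\Big(\frac1D-\frac1{D(0)}\Big). \tag{20}$$

By Proposition 2, $\omega$ is strictly increasing in $|s|$.

**Parts (a) and (c).** Restricting to $s=0$ shows that $\max H\ge E_0-o(1)$. By (4) and (20), every maximizer therefore satisfies

$$\frac{(m-\chi\theta s)^2}{2\chi}+\omega(s)\le\frac{\chi\sqrt\alpha}2(\lambda-1)s^2+o(1).$$

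For $\lambda\le1$ this forces $s\to0$, and then $m\to0$. As $\lambda\downarrow1$ it makes both arbitrarily small.

**Part (b).** Restricting to a fixed $s\in(0,1)$ gives

$$\max H\ge E_s-o(1),\qquad E_s=\mathcal E\big(s^2,\,s(\theta+Z)\big).$$

By equicontinuity, $E_s\to E_0$ as $s\to0$. Choose $(\gamma_s,L_s)$ within $s^4$ of the infimum $E_s$. Set $\gamma_s=0$ on $[0,s^2)$, which does not change the value of that functional. Then

$$E_s+s^4\ge P_{0,0}(\gamma_s,L_s)+\Phi_{\gamma_s}(0,\theta s)-\Phi_{\gamma_s}(0,0)-\frac{\alpha s^2}{2D_s(0)}. \tag{21}$$

The numbers $D_s(0)$ stay away from zero, because $\alpha(1-s^2)/(2D_s(0))\le E_s+s^4$. So $(\gamma_s,L_s)$ is a minimizing family for $P_{0,0}$. Pass to a sequence $s\to0$ along which (15) holds, and let $\chi$ and $D$ now refer to the limiting minimizer.

By (13), the quotient at $\theta s$ is at least the quotient at any fixed $z>\theta s$. Apply (15) at this $z$ and then let $z\to0$. Since $P_{0,0}\ge E_0$, (21) and (5) give

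$$\liminf\frac{E_s-E_0}{s^2}\ge\frac12\Big(\chi\theta^2-\frac\alpha{D(0)}\Big)=\frac{\chi\sqrt\alpha}2(\lambda-1)>0 .$$

Hence $\max H\ge E_0+c_0-o(1)$ for some $c_0>0$. On the other hand, (20) gives $H\le E_0+\theta|m|+o(1)$ everywhere. So every maximizer has $|m|\ge c_0/\theta-o(1)$. ∎

## Generalization of Basic Model

Let the copies now be configuration vectors, as in [2]:

$$S_{li}\in\{\pm1\}\ \text{ independent},\qquad\mathbb ES_{li}=\varepsilon_i/x. \tag{22}$$

Then (4) remains valid with $G$ replaced by the centred matrix $\Xi=S-\mathbb ES$. Its entries are bounded and have variance $1-O(1/n)$.

*If (3) and (22) hold and $\alpha\ge1/3$, then parts (a)–(c) of the Theorem hold, simultaneously for all ground states.*

It is enough to transfer the lower bounds on $\max H$ and inequality (19). We use two tools.

First, the normalized maxima are convex, $O(n^{-1/2})$-Lipschitz functions of $\Xi$. By Talagrand's inequality [18], a fixed deviation $\eta$ from the mean has probability $O(e^{-c\eta^2n})$.

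Second, suppose the maximization is restricted to vectors with $|u_l|\le p^{-2/5}$ for all $l$ in some set of rows. Then making these rows Gaussian changes the expected normalized maximum by $o(1)$. To see this, replace the unnormalized maximum by $\beta^{-1}\ln\sum e^{\beta(\cdot)}$ over $\sigma$ and a net of $e^{O(n)}$ admissible vectors $u$. Exchange the entries one at a time (Lindeberg's method). Third-order Taylor expansion bounds the total change by $O(\beta^2np\cdot p^{-6/5})=o(n)$. Then let $\beta\to\infty$ and refine the net.

**1°. The lower bounds.** In the Gaussian model, the law of the maximizing $u$ is invariant under rotations fixing $e$. So $\|u\|_\infty\le p^{-2/5}$ with probability tending to one. The two tools show that $\max H$ in model (22) is at least its Gaussian counterpart minus $o(1)$.

**2°. Inequality (19).** Fix a large $C$. For a unit vector $u$ let $T=\{l:|u_l|>C/\sqrt p\}$, and let $v$ be the restriction of $u$ to $T$. Then $|T|\le p/C^2$, and the restriction of $e$ to $T$ has norm at most $1/C$.

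Up to accuracy $1/C$, there are $\exp(O(nC^{-2}\ln C))$ choices of $(T,v,s)$. By concentration and a union bound, it suffices to bound the expected maximum for each fixed choice. The errors made in this way vanish as $C\to\infty$.

The rows outside $T$ can be made Gaussian by the second tool. For the rows in $T$, generate each entry by thresholding a standard Gaussian variable $Z$. The entry then equals $\mathbb E[a_nZ\mid\Xi_{li}]$, where $a_n^2\to\pi/2$. By convexity, replacing it by $a_nZ$ can only increase the expected maximum.

Now drop the bound on the coordinates outside $T$. Up to errors that vanish as $C\to\infty$, we obtain the problem of Proposition 1 in dimension at most $p$, with

$$t=s^2+|v|^2,\qquad h=b+\sqrt{\pi/2-1}\,|v|\,Z'+\sqrt t\,Z,$$

where $Z'$ is an independent standard Gaussian variable. By (18), its value exceeds the right side of (19) by at most

$$\frac\chi2\Big(\frac\pi2-1\Big)|v|^2-\frac\alpha2\int_{s^2}^t\frac1D\le\frac{\chi|v|^2}2\Big(\frac\pi2-1-\sqrt\alpha\Big)\le0 .$$

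Here we used (5) and $\pi/2-1<1/\sqrt3$. Letting $C\to\infty$ proves (19) for $\Xi$. ∎

## Consequences and Interpretations

**1°.** $\boxed{p_c\sim x^4/n}$

In the regime (3), this is the critical length of the learning sequence. In [1] the admissible distortion grows with both $p$ and $n$. For random distortions the two enter only through their product: doubling the number of neurons is worth exactly as much as doubling the number of copies.

**2°.** $\boxed{\lambda_c=1}$

Requiring $\sigma_i=\pm1$ leaves the threshold where it is for the leading eigenvector. The columns of $S/x$ in (2) are Gaussian points with means $\pm\theta_ne$, and (1) is least-squares clustering with two opposite centres. When the direction of the centres is unknown, $\lambda=1$ is the information-theoretic threshold of this clustering problem [5]. So the global least-squares optimum attains it at every $\alpha$.

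**3°.** $\boxed{\gamma\equiv0\ \text{ would give }\ \lambda_c=\sqrt{\pi/2}}$

In the replica-symmetric approximation, $\chi=\sqrt{2/\pi}$ and $D(0)=\sqrt\alpha$. The coefficient $\chi\theta^2-\alpha/D(0)$ then changes sign at $\lambda=\sqrt{\pi/2}$, which overestimates the necessary number of copies by the factor $\pi/2$. The true minimizer is not known explicitly, but the threshold depends on it only through (5).

We make no claim for $\pm1$ copies with $\alpha<1/3$. At small loads, states close to individual copies compete for the ground state.
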